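# The Number of Voters Needed for Exact Private Rank Aggregation in the Mallows Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private aggregator cannot return the optimal ranking on every input, but it can do so when the voters tend to agree. Hay, Elagina and Miklau gave a bound of $O(m\log^2 m/(\epsilon\gamma))$ voters for this task on Mallows rankings of $m$ items, where $\gamma$ is the expected margin per voter between neighboring items. That bound is a cost of privacy multiplied by a cost of disagreement. We ask whether the two costs must multiply.

They need not. For $\gamma\le 1/2$ and $\epsilon\le1$, the number of voters needed to recover the reference ranking with probability $0.9$ under $\epsilon$-differential privacy is
$$\Theta\left(\frac{\log m}{\gamma^2}+\frac{\sqrt m}{\gamma\epsilon}+\frac{m\log m}{\epsilon}\right).$$
We also determine the dependence on the failure probability, and on $\delta$ for $(\epsilon,\delta)$-privacy with at most polynomially small $\delta$. The optimal algorithm is not efficient. A second algorithm is $\epsilon$-private and runs in polynomial time on every input. When $1/\gamma$ and $1/\epsilon$ are polynomial in $m$, it loses only a factor $O(\log m)$ on the middle term, which makes it optimal for constant $\epsilon$.

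## 1 Introduction

An organization that collects rankings often wants to publish exactly the order its voters support. A nearly optimal order is a poor substitute when positions determine prizes or offers. Two things make exactness expensive. Voters disagree, so many ballots are needed to separate neighboring items. Ballots are also sensitive, so no single one may noticeably affect the result.

Hay, Elagina and Miklau [12] showed that exactness is impossible on worst-case inputs. They then considered ballots from a Mallows distribution with dispersion $\phi$. Their Theorem 5.3 states that a private quicksort, P-SORT, has zero error given $O(m\log^2m/(\epsilon\gamma))$ voters, where $\gamma=(1-\phi)/(1+\phi)$ and the failure probability is constant. Their criterion is agreement with the Kemeny optimum of the sample. Ours is recovery of the reference ranking. The two coincide with high probability once there are enough voters for recovery without privacy.

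A product of this form looks unavoidable. Privately naming one of $m!$ outcomes takes a lead of about $m\log m/\epsilon$ votes, and the lead between neighboring items among $n$ voters is only $\gamma n$. General tools such as private hypothesis selection [5] produce the same product. However, few rankings are close contenders. A ranking at Kendall distance $k$ from the truth can be made to lose by about $n\min(1,\gamma\sqrt k)$ votes, and there are at most $e^{2\sqrt{mk}}$ such rankings. Balancing these quantities gives the true answer.

We make three contributions. Throughout, $\gamma\le1/2$, $\epsilon\le1$, and the failure probability is $\beta\le1/10$.

- We show that $\epsilon$-private recovery takes
$$\Theta\left(\frac{\log(m/\beta)}{\gamma^2}+\frac{\sqrt m+\log(1/\beta)}{\gamma\epsilon}+\frac{m\log m}{\epsilon}\right)$$
voters (Theorems 5.1 and 5.2). For constant $\epsilon$ and $\beta$, the costs of privacy and disagreement add. At $\gamma=m^{-1/2}$ the answer is then $\Theta(m\log m)$, as it is without privacy, whereas the earlier bound is $m^{3/2}\log^2m$.
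- We give the tight bound under $(\epsilon,\delta)$-privacy for all $\delta\le(\beta\epsilon/m)^2$. With $L=\ln(1/\delta)$, the quantity $\sqrt m$ becomes $\sqrt{L\ln(1+m/L)}$, and $m\log m$ becomes $\min(L,m\ln m)$.
- We give an $\epsilon$-private algorithm that runs in polynomial time on every input (Theorem 5.3). If $1/\gamma$, $1/\epsilon$ and $1/\beta$ are polynomial in $m$, it is within a factor $O(\log m)$ of optimal. It is within a constant factor if, in addition, $\epsilon$ is constant or $\gamma\ge m^{-1/2}$. Its main ingredient is a compression scheme: any ranking that a few altered ballots would make plausible has a short description given the database.

Both algorithms need only a lower bound on the margin, and their privacy holds for arbitrary databases.

Section 2 gives definitions and basic estimates. Sections 3 and 4 present the two algorithms and prove their privacy. Section 5 bounds the number of voters. Section 6 discusses related work, and Section 7 concludes.

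## 2 Background

The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Norms are Euclidean for vectors and spectral for matrices. The standard concentration inequalities we use can be found in [22].

### 2.1 Rankings

We identify a ranking $\tau$ of the items $1,\dots,m$ with its vector of positions $(\tau(1),\dots,\tau(m))$, counted from 1. Summing these vectors gives the Borda scores. A pair of items is *discordant* for two rankings if they order it differently, and the Kendall distance $K$ counts discordant pairs. The ranking $\operatorname{sort}(y)$ orders the items by increasing $y_i$, breaking ties by index.

Let $Y_i$ count the items $j<i$ that $\tau$ places after $i$, and let $Y'_i$ count the items $j>i$ that it places before $i$. Then
$$\tau(i)=i-Y_i+Y_i'.\tag{1}$$
Each of $\tau\mapsto Y$ and $\tau\mapsto Y'$ is a bijection onto a product of integer intervals starting at 0, and each vector sums to $K(\mathrm{id},\tau)$. Hence the number $V_k$ of rankings within distance $k$ of a given one satisfies $V_k\le\binom{m-1+k}{k}\le m^k$.

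**Lemma 2.1.**

(a) $\|\rho-\sigma\|^2=2\sum|\sigma(i)-\sigma(j)|\ge2K(\rho,\sigma)$, where the sum is over discordant pairs [8].

(b) If $z_j-z_i\ge a>0$ whenever $j$ directly follows $i$ in $\sigma$, then $\|\operatorname{sort}(y)-\sigma\|\le4\|y-z\|/a$ for all $y$.

*Proof.* Take $\sigma=\mathrm{id}$. By (1), $\|\rho-\sigma\|^2=2\sum_i i(i-\rho(i))=2\sum_i i(Y_i-Y_i')$, which gives (a).

For (b), put $d_i=2|y_i-z_i|/a$. A discordant pair has $|i-j|\le\max(d_i,d_j)$. Charge $|i-j|$ to an endpoint attaining the maximum. Item $i$ is charged at most $\lfloor d_i\rfloor(\lfloor d_i\rfloor+1)\le2d_i^2$ in total. Now apply (a). ∎

### 2.2 The Mallows model

For $\phi\in(0,1)$, the Mallows distribution [17] with reference ranking $\pi$ is $M_{\pi,\phi}(\tau)\propto\phi^{K(\pi,\tau)}$. Its *margin* is $g=(1-\phi)/(1+\phi)$. Put $w=\min(m,1/g)$, and let $\mu_\pi$ and $\Sigma_\pi$ be the mean and covariance of $X=\tau/w$.

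Liu and Moitra [16] related distances between Mallows distributions to Euclidean distances between position vectors. The following estimates are of that kind. We prove the forms we need.

**Lemma 2.2.** For $\tau\sim M_{\pi,\phi}$ and any ranking $\sigma$:

(a) If $\pi(j)-\pi(i)=d\ge1$, then $g\le \mathbb E\operatorname{sign}(\tau(j)-\tau(i))\le2gd$ and $\mu_\pi(j)-\mu_\pi(i)\ge gd/32$.

(b) Each coordinate of $X-\mu_\pi$ has sub-exponential norm at most $C$. Also $\mathbb E\langle u,X-\mu_\pi\rangle^4\le C$ for unit $u$, and $\Pr[\|X-\mu_\pi\|>C(\sqrt m+x)]\le2e^{-x}$ for $x\ge0$.

(c) $\|\Sigma_\pi-\Sigma_\sigma\|\le Cg\|\pi-\sigma\|$. If $g\le1/2$, then $\mathrm{KL}(M_{\pi,\phi}\|M_{\sigma,\phi})\le3g^2\|\pi-\sigma\|^2$.

(d) There is an absolute $c_0\in(0,1/3]$ such that, for every $\phi'\in(0,1)$,
$$\mathrm{TV}(M_{\pi,\phi},M_{\sigma,\phi'})\ge3c_0\min\big(1,g\sqrt{K(\pi,\sigma)}\big).$$

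*Proof.* Take $\pi=\mathrm{id}$ and $\theta=\ln(1/\phi)$, so that $g=\tanh(\theta/2)$.

(a) Exchanging $i$ and $j$ in a ranking that orders them correctly adds between 1 and $2d-1$ inversions. The expected sign therefore lies between $\tanh(\theta/2)$ and $\tanh((2d-1)\theta/2)\le2gd$. For $d=1$, the same pairing gives
$$\mathbb E[\tau(i+1)-\tau(i)]=g\,\mathbb E|\tau(i+1)-\tau(i)|.$$
Condition on the order of all items other than $i+1$. The probabilities of consecutive slots for $i+1$ differ by a factor $\phi^{\pm1}$. So each slot has probability at most $(1-\phi)/(1-\phi^m)\le4/w$. At most two slots give each value of $|\tau(i+1)-\tau(i)|$, so this distance exceeds $w/16$ with probability at least $1/2$. Thus consecutive means of $X$ differ by at least $g/32$.

(b) The $Y_i$ are independent truncated geometric variables, and so are the $Y_i'$. Since $\phi\le e^{-2g}$ and $Y_i\le m$, each $Y_i/w$ is stochastically dominated by $1+Z_i$, with $Z_i$ standard exponential. The same holds for $Y'_i/w$. The first two claims follow from (1) and the triangle inequality.

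For the third, write each $Z_i$ as half a sum of two squared standard Gaussians. Then $\|Z\|\le\|\Gamma\|_4^2$ for a standard Gaussian $\Gamma\in\mathbb R^{2m}$. Gaussian concentration gives $\|\Gamma\|_4\le(6m)^{1/4}+\sqrt{2x}$ except with probability $e^{-x}$.

(c) Write $P=M_{\pi,\phi}$ and $P'=M_{\sigma,\phi}$. Their normalizers agree, so the divergence is $\theta$ times the sum of the expected signs over the pairs discordant for $\pi$ and $\sigma$. By (a) and Lemma 2.1(a), it is at most $\theta g\|\pi-\sigma\|^2$. For $g\le1/2$ we have $\theta\le3g$.

Let $h=\|\sqrt P-\sqrt{P'}\|$. Since $h^2\le\min(\mathrm{KL},2)$, we get $h\le2g\|\pi-\sigma\|$ for every $g$. By Cauchy–Schwarz,
$$|\mathbb E_Pf-\mathbb E_{P'}f|\le h\sqrt{2\mathbb E_Pf^2+2\mathbb E_{P'}f^2}.\tag{2}$$
Apply (2) to $f=\frac12\langle u,X-\tilde X\rangle^2$, where $\tilde X$ is an independent copy. Passing to two copies multiplies $h$ by at most $\sqrt2$, and $\mathbb Ef^2\le C$ by (b). This proves the covariance bound.

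(d) First let $\phi'=\phi$ and $\Delta=\|\mu_\pi-\mu_\sigma\|$. An item's mean depends only on its reference position. So (a) gives $\Delta\ge g\|\pi-\sigma\|/32$, and hence $h\le64\Delta$.

Let $F$ be the component of $X-(\mu_\pi+\mu_\sigma)/2$ in the direction of $\mu_\pi-\mu_\sigma$. Its means under $P$ and $P'$ are $\pm\Delta/2$. If $\Delta$ exceeds a large constant, Chebyshev's inequality gives $\mathrm{TV}\ge1/2$.

Otherwise $\mathbb EF^4\le C$ under both laws. Clip $F$ to $[-B,B]$. The discarded part has second moment at most $C/B^2$. By (2), for a large constant $B$ it accounts for at most $\Delta/2$ of the difference in means. Hence $2B\cdot\mathrm{TV}\ge\Delta/2$.

For general $\phi'$, note that $M_{\pi,\phi}$ is a rearrangement of $M_{\sigma,\phi}$, while $M_{\sigma,\phi}$ and $M_{\sigma,\phi'}$ are similarly ordered. Similar ordering minimizes $\ell_1$ distance, so
$$\mathrm{TV}(M_{\sigma,\phi},M_{\sigma,\phi'})\le\mathrm{TV}(M_{\pi,\phi},M_{\sigma,\phi'}).$$
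By the triangle inequality, the right side is at least $\mathrm{TV}(P,P')/2$. ∎

### 2.3 Private exact aggregation

A database $\mathrm T$ is a multiset of rankings, which we also view as a counting measure. As in [12], *neighboring* databases differ by the addition or removal of one ranking. The *sensitivity* of a function is its largest change between neighbors.

**Definition 1 (Differential privacy [10]).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(\mathrm T)\in S]\le e^\epsilon\Pr[\mathcal A(\mathrm T')\in S]+\delta$ for all neighbors and all events $S$. It is $\epsilon$-private if this holds with $\delta=0$.

**Definition 2 (Recovery).** Call $\phi$ *admissible* if its margin is at least $\gamma$. An algorithm *recovers from $n$ voters* if, for every $\pi$ and every admissible $\phi$, it outputs $\pi$ with probability at least $1-\beta$ on $n$ independent samples from $M_{\pi,\phi}$.

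Our algorithms take $n$ as a public parameter, accept databases of any size, and may output a failure symbol $\bot$. We assume throughout that
$$m\ge2,\quad 0<\gamma\le\tfrac12,\quad 0<\epsilon\le1,\quad 0<\beta\le\tfrac1{10},\quad 0\le\delta\le(\beta\epsilon/m)^2.\tag{3}$$
Put $L=\ln(1/\delta)$, $G=\sqrt{L\ln(1+m/L)}$ and $Q=\min(L,m\ln m)$. For $\delta=0$ these are $\infty$, $\sqrt m$ and $m\ln m$. The optimal number of voters will be of order
$$n_0=\frac{\ln(m/\beta)}{\gamma^2}+\frac{G+\ln(1/\beta)}{\gamma\epsilon}+\frac Q\epsilon.$$

**Lemma 2.3.** For $k\ge1$, $\min(\ln V_k,L)\le\min(Q,4G\sqrt k)$.

*Proof.* The bound $Q$ follows from $V_k\le m!$. For the other bound, use $\ln V_k\le k\ln(1+m/k)+m\ln(1+k/m)$ and $\ln(1+x)\le\sqrt x$. These give $\ln V_k\le2\sqrt{mk}$, which suffices if $L\ge m$, because then $G^2\ge m\ln2$.

If $L<m$, put $a=\ln(1+m/L)\ge\ln2$. For $k\ge L/a$ we have $L\le G\sqrt k$. For $k<L/a$,
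$$\ln V_k\le k\big(a+\ln(1+L/k)+1\big)\le k(a+1)+\sqrt{Lk}\le4G\sqrt k.\qquad∎$$

## 3 Optimal exact aggregation

Our first algorithm compares whole rankings with one another. Each voter has one vote in each comparison, however many pairs of items are at stake.

### 3.1 Duels between rankings

Let $t(k)=c_0\min(1,\gamma\sqrt k)$, and let $k_1=\lceil C/\gamma^2\rceil$ for a large constant $C$. Call distinct rankings $\sigma,\rho$ *far* if they have $k_1$ disjoint discordant pairs, and *near* otherwise. We define the *deficit* $d(\sigma,\rho)$ of $\sigma$ against $\rho$ in each case.

For far rankings, fix $k_1$ such pairs, depending only on $\{\sigma,\rho\}$. Write each as $(i,j)$ with $i$ before $j$ in $\sigma$, and set
$$d(\sigma,\rho)=\Big(\frac n2-\sum_{\tau\in\mathrm T}\operatorname{sign}\sum_{(i,j)}\big(\tau(j)-\tau(i)\big)\Big)_+ .$$

For near rankings, let $\mathcal H$ be the family of sets $\{\tau:a_1K(\tau,\sigma)+a_2K(\tau,\rho)>a_3\}$ with real coefficients, and set
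$$d(\sigma,\rho)=\Big(\inf_{\phi\text{ admissible}}\ \max_{A\in\mathcal H}|\mathrm T(A)-nM_{\sigma,\phi}(A)|-n\,t(K(\sigma,\rho))\Big)_+ .$$

The *duel score* $u(\sigma)=\max_{\rho\ne\sigma}d(\sigma,\rho)$ has sensitivity at most 1. On every database,
$$u(\sigma)+u(\rho)\ge n\,t(K(\sigma,\rho)).\tag{4}$$
For far rankings the two sums of signs cancel, so the deficits add to at least $n$. For near rankings, $\mathcal H$ contains each set $\{M_{\sigma,\phi}>M_{\rho,\phi'}\}$, so (4) follows from the triangle inequality and Lemma 2.2(d).

### 3.2 Private duels

We apply a truncated exponential mechanism [19] to this score.

**Definition 3 (P-DUEL).** Let $\lambda=\epsilon/2$. A ranking *survives* if $\lambda u(\sigma)\le4L$. Give each survivor weight $e^{-\lambda u(\sigma)}$, other rankings weight 0, and $\bot$ weight $\beta/4$. Sample in proportion to weight.

If $n\ge Cn_0$, then (4) and Lemma 2.3 give, for distinct rankings at distance $k$,
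$$\lambda u(\sigma)+\lambda u(\rho)\ge9\big(\min(\ln V_k,L)+\ln(1/\beta)\big).\tag{5}$$

**Proposition 3.1.** If the parameter $n$ is at least $Cn_0$, then P-DUEL is $(\epsilon,\delta)$-private.

*Proof.* For $\delta=0$ every ranking survives, and all weights change by a factor at most $e^\lambda$ between neighbors. This gives $2\lambda$-privacy.

Suppose $\delta>0$. By (5), two survivors at distance $k$ have $\ln V_k<L$. So there are at most $1/\delta$ survivors. A ranking that survives on a database but not on its neighbor has weight at most $2\delta^4$.

The two weight functions therefore satisfy $W(S)\le e^\lambda W'(S)+2\delta^3$ for all $S$, and likewise with $W$ and $W'$ exchanged. Both totals are at least $\beta/4$. Normalizing gives
$$\Pr\nolimits_{\mathrm T}[S]\le e^{2\lambda}\Pr\nolimits_{\mathrm T'}[S]+24\delta^3/\beta,$$
and $24\delta^3/\beta\le\delta$ by (3). ∎

## 4 Efficient exact aggregation

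P-DUEL examines all rankings. We now replace its score with one that can be computed efficiently. We then show that rankings of low score have short descriptions, which lets us sample them by decoding random bits.

Put $\ell=\ln(nm/\beta)$ and $R=\lceil C_0(\sqrt m+\ell)\rceil$. By Lemma 2.2(b), we can fix $C_0\ge1$ so that
$$\Pr[\|X-\mu_\pi\|>R]\le e^{-2\ell}\quad\text{and}\quad \operatorname{tr}\Sigma_\pi+m\le R^2.$$
In this section the public parameter $n$ satisfies, for a large constant $C$,
$$n\ge C\ell\left(\frac1{\gamma^2}+\frac R{\gamma\epsilon}+\frac{R^2}\epsilon\right).\tag{6}$$
Parameters are rational, and *polynomial* means polynomial in $m$, $n$, $1/\beta$ and the input length. We allow coins of any rational bias. Each can be simulated with two fair bits in expectation.

### 4.1 Scoring by repairs

Let $\phi_0=(1-\gamma)/(1+\gamma)$, and let $\Phi=\{i\phi_0/N:1\le i\le N\}$ with $N=\lceil10nm^3/\beta\rceil$. For $\phi\in\Phi$, the moments $\mu_\sigma$ and $\Sigma_\sigma$ can be computed exactly in polynomial time, by tracking the positions of two items through the repeated insertion process [7].

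**Definition 4 (Repair).** Let $x_v=\tau_v/w$ be the scaled ballot of voter $v$. A *repair* of $\mathrm T$ for $(\sigma,\phi)$ consists of:

- weights $a_v\in[0,1]$, with $a_v=0$ whenever $\|x_v-\mu_\sigma\|>R$;
- a finite nonnegative measure $\nu$ on $\mathbb R^m$, of mass $|\nu|$, with $\int\|x-\mu_\sigma\|^2d\nu\le R^2|\nu|$.

Let $\omega$ be the measure that puts mass $a_v/n$ at each $x_v$ and adds $\nu/n$. It must have mass 1, and its mean $z$ and second moments must satisfy
$$\|z-\mu_\sigma\|_\infty\le\frac g{128},\qquad\Big\|\int(x-\mu_\sigma)(x-\mu_\sigma)^{\top}d\omega-\Sigma_\sigma\Big\|\le Rg.$$
The *cost* of the repair is $\sum_v(1-a_v)+|\nu|$.

The minimum cost has sensitivity at most 1. A new ballot can be given weight zero, and the weight of a deleted ballot can be moved into $\nu$.

Only the moments of $\nu$ up to order two matter, so minimizing the cost is a semidefinite program. After eliminating the mass equation, its feasible region is bounded and contains a known ball of inverse-polynomial radius. To find one, take the free weights $a_v$ small and give $\nu$ mean $\mu_\sigma$ and covariance $\Sigma_\sigma+\frac12\min(Rg,1)I$. The ellipsoid method [11] therefore finds, deterministically and in polynomial time, a repair whose cost is within 1 of the minimum.

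Let $s_1(\sigma)$ be the smallest cost so found over $\phi\in\Phi$, rounded up. Let $\operatorname{mar}_{ij}$ be the number of ballots placing $i$ before $j$ minus the number doing the opposite. Define
$$s_0(\sigma)=\max_{\sigma(i)<\sigma(j)}\big(\lceil\gamma n/2\rceil-\operatorname{mar}_{ij}\big)_+,\qquad s(\sigma)=\max(s_0(\sigma),s_1(\sigma)).$$
The integer score $s$ is computable in polynomial time and has sensitivity at most 3.

Let $\hat\sigma$ order the items by their numbers of pairwise majority wins, breaking ties by index. If $s_0(\sigma)<\gamma n/2$, then $\sigma$ agrees with a strict majority on every pair. Hence
$$s(\sigma)\ge\gamma n/2\quad\text{for all }\sigma\ne\hat\sigma.\tag{7}$$

### 4.2 Short descriptions

The next lemma makes no assumption about the database. A repair may add mass anywhere, but its covariance constraint forces that mass to fill a deficit left by the retained ballots. Its effect on the mean can thus be approximated using a few ballots and a few eigenvectors.

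**Lemma 4.1.** There are deterministic polynomial-time procedures which, given any $\mathrm T$, encode and decode the rankings $\sigma\ne\hat\sigma$ in a prefix-free code of length
$$|\mathrm{Enc}(\sigma)|\le C\ell\left(1+\frac{s(\sigma)}n\Big(\frac R\gamma+R^2\Big)\right).$$

*Proof.* Let $j=s(\sigma)\ge1$ and $\eta=j/n$. The encoder has some $\phi\in\Phi$ and a repair for $(\sigma,\phi)$ of cost at most $j$, with mean $z$. Put $\kappa=Rg+R^2g^2$. Since $\kappa/g^2\le R/\gamma+R^2$, it suffices to write $O(1+\eta\kappa/g^2)$ symbols of $O(\ell)$ bits each.

If $\eta>\min(Rg,1/96)$, then $\eta\kappa/g^2\ge R^2/96\ge m/96$. In this case the encoder writes a flag and lists $\sigma$.

Otherwise it writes the opposite flag, the index of $\phi$, and $j$. Note that now $|\mathrm T|\le n+j\le2n$. Encoder and decoder maintain a common vector $y$ and a bound $\Delta\ge\|y-z\|$, starting from $y=0$ and $\Delta=2m^2$. Each round halves $\Delta$ by the following three steps.

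*Step 1: predict the second moment.* By Lemma 2.2(a) and Definition 4, the coordinates of $z$ increase along $\sigma$ in steps of at least $g/64$. So $\rho=\operatorname{sort}(y)$ satisfies
$$\|\rho-\sigma\|\le256\Delta/g\tag{8}$$
by Lemma 2.1(b). Let $W=\int(x-y)(x-y)^\top d\omega$. Moving the center from $\mu_\sigma$ to $y$ changes the second moment by $(z-y)(z-y)^\top-(z-\mu_\sigma)(z-\mu_\sigma)^\top$, and $\|z-\mu_\sigma\|\le Rg$. Lemma 2.2(c) and (8) now give, for an absolute $C_1\ge1$,
$$\|W-\Sigma_\rho\|\le\chi:=\kappa+C_1\Delta+\Delta^2.\tag{9}$$

*Step 2: build a dictionary.* Let $r=2R+\Delta$, $\xi_v=x_v-y$ and $S=\{v:\|\xi_v\|\le r\}$. Since $\|y-\mu_\sigma\|\le R+\Delta$, every ballot with $a_v>0$ lies in $S$. The decoder can compute
$$y_0=y+\frac1n\sum_{v\in S}\xi_v,\qquad D=n\Sigma_\rho-n\chi I-\sum_{v\in S}\xi_v\xi_v^\top .$$
The dictionary $\mathcal D$ consists of the vectors $\pm\xi_v$ for $v\in S$ and the vectors $\pm r\psi_i$, where $\psi_1,\dots,\psi_m$ is an orthonormal eigenbasis of $D$. It has at most $4n+2m$ members, each of norm at most $r$. We claim that
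$$\operatorname{dist}\big(z-y_0,\ 3\eta\operatorname{conv}\mathcal D\big)\le\sqrt{2\eta\chi}.\tag{10}$$

Put $c_v=1-a_v$, $p=\int(x-y)\,d\nu$ and $A=\int(x-y)(x-y)^\top d\nu$. Then $\sum_vc_v\le j$. Minkowski's inequality gives $\operatorname{tr}A\le jr^2$, and Cauchy–Schwarz gives $pp^\top\preceq jA$. The definition of $\omega$ and (9) yield
$$n(z-y_0)=p-\sum_{v\in S}c_v\xi_v,\qquad D\preceq A-\sum_{v\in S}c_v\xi_v\xi_v^\top\preceq D+2n\chi I.$$
In particular $D\preceq A$ and $A\succeq0$, so the positive eigenvalues of $D$ sum to at most $jr^2$.

For a unit vector $u$, let $H=\max_{d\in\mathcal D}\langle u,d\rangle$. Then $u^\top Du\le jH^2$ and $\sum_{v\in S}c_v\langle u,\xi_v\rangle^2\le jH^2$. Therefore $u^\top Au\le2jH^2+2n\chi$, and
$$\langle u,z-y_0\rangle\le\frac{jH+\sqrt{j(2jH^2+2n\chi)}}n\le3\eta H+\sqrt{2\eta\chi}.$$
This holds for all unit $u$, which proves (10) by separation.

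*Step 3: write a sparse correction.* The encoder finds $\bar d\in\operatorname{conv}\mathcal D$ attaining the distance in (10). For any $q\ge1$ it can choose $d_1,\dots,d_q\in\mathcal D$ with
$$\Big\|\sum_{i=1}^q(d_i-\bar d)\Big\|^2\le qr^2.$$
Indeed, a random member of $\mathcal D$ with mean $\bar d$ increases the squared norm by at most $r^2$ in expectation, so a greedy choice does as well. This is Maurey's argument [20].

Take $q=\lfloor(24\eta r/\Delta)^2\rfloor$ and write the indices of the $d_i$. Replace $y$ by $y_0+(3\eta/q)\sum_id_i$, or by $y_0$ if $q=0$. The new error is at most
$$\sqrt{2\eta\chi}+\frac{3\eta r}{\sqrt{\max(q,1)}}\le\sqrt{2\eta\chi}+0.18\Delta.$$
Let $\Delta_*=96C_1\sqrt{\eta\kappa}$. Since $\eta\le\min(\kappa,1/96)$, each of $\eta\kappa$, $C_1\eta\Delta$ and $\eta\Delta^2$ is at most $\Delta^2/96$ whenever $\Delta>\Delta_*$. In that case $\sqrt{2\eta\chi}\le\Delta/4$, so the new error is at most $0.43\Delta$ and we may halve $\Delta$.

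*Finishing and counting.* Stop when $\Delta\le\Delta_*$. By (8) and Lemma 2.1(a), $\operatorname{sort}(y)$ is within $O(\eta\kappa/g^2)$ adjacent swaps of $\sigma$. Write those swaps, followed by an end symbol.

In each round $q\le\lfloor(48\eta R/\Delta+1/4)^2\rfloor\le(64\eta R/\Delta)^2$. The values of $\Delta$ form a geometric sequence, so the number of dictionary symbols is
$$O(\eta^2R^2/\Delta_*^2)=O(\eta R^2/\kappa)=O(\eta\kappa/g^2),$$
where the last step uses $\kappa\ge Rg$. The decoder knows where each field ends, so the code is prefix-free.

There are logarithmically many rounds, and $\Delta_*$ is at least inverse-polynomial. Both sides use the same deterministic numerical routines, with exponentially small error in projections and exponentially small backward error in eigendecompositions. The slack between $0.43\Delta$ and $\Delta/2$ absorbs these errors. ∎

### 4.3 Private decoding

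Let $b=\beta/4$, let $\lambda=\ln(1+\epsilon/9)\ge\epsilon/10$, and set
$$p_{\mathrm T}(\sigma)=\frac1{1+be^{\lambda s(\sigma)}}.$$
We output each ranking with exactly this probability, so no normalizing constant is needed.

**Definition 5 (P-DECODE).** Take one of three branches.

1. With probability $p_{\mathrm T}(\hat\sigma)$, output $\hat\sigma$.
2. With probability $b/4$, run the decoder on fair random bits, stopping it at its polynomial time bound. If it returns some $\sigma\ne\hat\sigma$ after reading exactly $\mathrm{Enc}(\sigma)$, output $\sigma$ with probability $(4/b)\,2^{|\mathrm{Enc}(\sigma)|}p_{\mathrm T}(\sigma)$. In all other cases output $\bot$.
3. With the remaining probability, output $\bot$.

**Proposition 4.1.** Under (6), P-DECODE is $\epsilon$-private and runs in polynomial time on every database.

*Proof.* The branch probabilities are valid because $p_{\mathrm T}(\hat\sigma)\le1-b/2$. For $\sigma\ne\hat\sigma$, Lemma 4.1, (7) and (6) give
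$$|\mathrm{Enc}(\sigma)|+\ln\frac4{b^2}\le C\ell\,\frac{s(\sigma)}n\Big(\frac R\gamma+R^2\Big)\le\lambda s(\sigma).$$
Since $p_{\mathrm T}(\sigma)\le e^{-\lambda s(\sigma)}/b$, the acceptance probability in branch 2 is at most 1. The random bits begin with $\mathrm{Enc}(\sigma)$ with probability $2^{-|\mathrm{Enc}(\sigma)|}$. Every ranking is thus output with probability exactly $p_{\mathrm T}(\sigma)$. The algorithm scores at most two rankings, and it encodes and decodes at most once.

Put $x=3\lambda$. Between neighbors, both $p_{\mathrm T}(\sigma)$ and $1-p_{\mathrm T}(\sigma)$ change by a factor at most $e^x$. It remains to check the output $\bot$. With $\hat\sigma$ computed from $\mathrm T$, let
$$A=1-p_{\mathrm T}(\hat\sigma)\ge b/2,\qquad B=\sum_{\sigma\ne\hat\sigma}p_{\mathrm T}(\sigma)\le b/4.$$
The second bound holds because only branch 2 outputs those rankings. Since $B\le A/2$,
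$$\Pr\nolimits_{\mathrm T'}[\bot]\le e^xA-e^{-x}B\le(2e^x-e^{-x})(A-B)\le e^{3x}\Pr\nolimits_{\mathrm T}[\bot].$$
Finally, $3x\le\epsilon$. ∎

## 5 Theoretical analysis

We begin with a lower bound for all private algorithms. It uses packing and coupling in the manner of [1].

**Theorem 5.1.** Under (3), any $(\epsilon,\delta)$-private algorithm that recovers from $n$ voters has $n\ge cn_0$. This holds even if the margin is known to equal $\gamma$.

*Proof.* Fix $\pi$ and a family of $N$ other rankings. Some $\sigma$ in the family is output with probability at most $\beta/N$ when the reference is $\pi$. It is output with probability at least $1-\beta$ when the reference is $\sigma$.

First take the $m-1$ adjacent swaps of $\pi$. Data processing and Lemma 2.2(c) give
$$6n\gamma^2\ge(1-\beta)\ln\frac{m-1}\beta-\ln2.$$
Hence $n\ge c\ln(m/\beta)/\gamma^2$.

Next suppose that every distribution in the family is within total variation $p$ of $M_{\pi,\phi}$. By Markov's inequality, the two samples can be coupled to differ in at most $\lfloor4np\rfloor$ ballots with probability at least $3/4$. A replacement is two neighboring steps, so group privacy gives
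$$\frac12\le e^{8np\epsilon}\Big(\frac\beta N+\frac\delta\epsilon\Big).$$
By (3), $\delta/\epsilon\le e^{-L/2}$, and both $\ln(N/\beta)$ and $L/2$ are at least $\ln10$. Thus
$$n\ge\frac{c\min(\ln(N/\beta),L)}{p\epsilon}.\tag{11}$$
Taking all other rankings, with $p=1$, gives $n\ge cQ/\epsilon$.

Finally, fix $\lfloor m/2\rfloor$ disjoint adjacent pairs of $\pi$ and swap exactly $k$ of them. Then $N=\binom{\lfloor m/2\rfloor}k$. Lemma 2.2(c) and Pinsker's inequality allow $p=\gamma\sqrt{3k}$. The choice $k=1$ gives $n\ge c\ln(1/\beta)/(\gamma\epsilon)$.

To obtain $G$, put $L'=\min(L,m)$, $a=\ln(1+m/L')$ and $k=\max(1,\lfloor L'/(12a)\rfloor)$. We have $L'\ge\ln(1+m)\ge a$, so $k=\Theta(L'/a)$. Also $\ln(N/\beta)\ge ka$. For $k=1$ this follows from $10\lfloor m/2\rfloor\ge m+1$. For $k>1$ it follows from $k\le L'/8$, which gives $\lfloor m/2\rfloor/k\ge1+m/L'$. Now (11) yields $n\ge c\sqrt{L'a}/(\gamma\epsilon)$, and $L'a\ge G^2\ln2$. ∎

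The first algorithm matches this bound.

**Theorem 5.2.** Under (3), for $n\ge Cn_0$, P-DUEL is $(\epsilon,\delta)$-private and recovers from $n$ voters.

*Proof.* Privacy is Proposition 3.1. We first show that $u(\pi)=0$ with probability at least $1-\beta/2$.

*Far opponents.* Take any $k_1$ disjoint pairs, oriented by $\pi$. By Lemma 2.2, $\sum_{(i,j)}(X_j-X_i)$ has mean at least $k_1\gamma/32$ and variance $O(k_1)$. By the choice of $k_1$, it is positive with probability at least $0.9$. By Hoeffding's inequality, the corresponding deficit is positive with probability at most $e^{-cn}$. There are at most $m^{2k_1}$ choices of pairs, so all these deficits vanish except with probability $\beta/4$.

*Near opponents.* The family $\mathcal H$ comes from half-planes, so its VC dimension is at most 3. The expected largest error of empirical frequencies over $\mathcal H$ is therefore at most $C/\sqrt n\le t(1)/2$. By the bounded differences inequality, an opponent at distance $k$ causes a positive deficit with probability at most $e^{-nt(k)^2/2}$.

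For a near opponent, the endpoints of a maximal set of disjoint discordant pairs meet every discordant pair. These at most $2k_1$ items and their positions determine the opponent. So there are at most $m^{\min(k,4k_1)}$ near opponents at distance $k$. Since $nt(k)^2=c_0^2n\gamma^2\min(k,\gamma^{-2})$ and $n\gamma^2\ge C\ln(m/\beta)$, a union bound over $k\le m^2$ gives failure probability at most $\beta/4$.

Now suppose $u(\pi)=0$, so that $\pi$ has weight 1. By (5), any other survivor at distance $k$ has $\ln V_k<L$ and weight at most $(\beta/V_k)^9$. List all rankings by distance from $\pi$. The $i$th has $V_k\ge i$, so the other survivors have total weight at most $\beta^9\sum_{i\ge2}i^{-9}\le\beta/4$. Including $\bot$, the output differs from $\pi$ with probability at most $\beta/2$. ∎

The second algorithm comes close in polynomial time.

**Theorem 5.3.** Under (3) and (6), P-DECODE is $\epsilon$-private, runs in polynomial time on every input, and recovers from $n$ voters. In particular, if $1/\gamma$, $1/\epsilon$ and $1/\beta$ are bounded by a fixed polynomial in $m$, we may take
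$$n=O\left(\frac{\log m}{\gamma^2}+\frac{\sqrt m\,\log m}{\gamma\epsilon}+\frac{m\log m}\epsilon\right).$$

*Proof.* By Proposition 4.1, only recovery remains. Comparing the truncated geometric variables $Y_i$ one at a time gives $\mathrm{TV}(M_{\pi,\phi},M_{\pi,\phi'})\le m^3|\phi-\phi'|$. At a cost of $\beta/10$ in probability, we may therefore assume $\phi\in\Phi$.

Each of the following events fails with probability at most $\beta/10$.

1. Every pair has margin at least $\gamma n/2$ in the direction of $\pi$. This follows from Lemma 2.2(a) and Hoeffding's inequality.
2. The sample mean is within $g/128$ of $\mu_\pi$ in every coordinate. This follows from Lemma 2.2(b) and Bernstein's inequality.
3. Every ballot has $\|x_v-\mu_\pi\|\le R$, by the choice of $R$.
4. After each $x_v-\mu_\pi$ of norm above $R$ is replaced by zero, the empirical second moment is within $Rg$ of $\Sigma_\pi$.

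To verify the fourth, note that truncation changes the expected second moment by at most $Ce^{-\ell}$, by Cauchy–Schwarz and the fourth moment bound. Each centered summand has norm at most $R^2$ and matrix variance $O(R^2)$. The matrix Bernstein inequality bounds the deviation by $C(R\sqrt{\ell/n}+R^2\ell/n)$. By (6), the two errors add to at most $R\gamma$.

On these events $s_0(\pi)=0$, and keeping every ballot is a repair of cost zero. Thus $s(\pi)\le1$, and $\pi$ is output with probability at least $1/(1+2b)\ge1-\beta/2$.

For polynomially bounded parameters, $\ell=O(\log m)$ and $R=O(\sqrt m)$, which gives the last claim. ∎

In that parameter range, the middle term of Theorem 5.3 is dominated by the other two if $\epsilon$ is constant, if $\gamma\ge m^{-1/2}$, or if $\gamma\le\epsilon m^{-1/2}$. P-DECODE is then optimal by Theorem 5.1.

Event 1 requires only $n\ge C\ln(m/\beta)/\gamma^2$, and it makes $\pi$ the unique Kemeny optimum of the sample. Both algorithms therefore have zero error in the sense of [12] with probability at least $1-2\beta$.

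For P-SORT, the product of the two costs is necessary. Quicksort can output $\pi$ only if it compares the first two items of $\pi$ directly and orders them correctly. Their expected absolute margin is at most $\gamma n+\sqrt n$ when $g=\gamma$, and the Laplace noise has scale $(m-1)\log m/\epsilon$. For $n\ge\gamma^{-2}$, success with probability $0.9$ thus requires $n=\Omega(m\log m/(\epsilon\gamma))$.

## 6 Related Work

The closest result is Theorem 5.3 of Hay, Elagina and Miklau [12]. Later work on private rank aggregation [2, 13] improves worst-case approximation of the Kemeny score. Hillebrand et al. [14] study the margins needed to announce an election winner privately. We know of no earlier tight bound for private recovery of the Mallows reference ranking.

Two general methods apply to our problem. Private hypothesis selection [5] over all $m!$ rankings, with known $\phi$ and constant $\beta$, gives $O(m\log m/\gamma^2+m\log m/(\gamma\epsilon))$ voters and is not efficient. Propose-test-release [9] on the smallest majority margin has privacy cost $O(L/(\gamma\epsilon))$. Theorem 5.2 improves on that cost when $\gamma$ is small and $L\gg\ln(m/\beta)$.

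Without privacy, Caragiannis, Procaccia and Shah [6] established the logarithmic dependence on $m$. Liu and Moitra [16] gave an efficient estimator that tolerates corrupted Mallows ballots. From their approach we take the use of position vectors and the idea of improving the mean and covariance estimates in turn.

The duels of Section 3 adapt minimum distance estimation [23], its private form [5], and the local counting arguments of Le Cam and Birgé [4]. Scoring an output by the cost of repairing the data comes from reductions of privacy to robustness [3, 15]. Hopkins et al. [15] make such scores efficient by semidefinite programming and sample over a continuous parameter space. To our knowledge, Lemma 4.1 and its use for exact sampling over rankings are new. Polynomial-time private algorithms for other structured estimation problems appear in [18, 21].

## 7 Conclusion

We determined, up to constant factors and throughout the range (3), how many Mallows voters are needed to publish the reference ranking privately. Under pure privacy with constant failure probability, the coefficient of $1/(\gamma\epsilon)$ is $\sqrt m$. The larger cost $m\log m/\epsilon$ does not depend on how much the voters disagree.

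One gap remains for polynomially bounded parameters. When $\epsilon$ tends to zero and $\gamma$ lies between $\epsilon/\sqrt m$ and $1/\sqrt m$, our efficient algorithm may use up to $O(\log m)$ times the optimal number of voters. We do not know whether this loss is necessary. We have not optimized constants or run experiments.
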